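# The limiting price of minimaxity in Bayesian estimation of many normal means with a common unknown variance

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

When three or more normal means are estimated together, infinitely many estimators dominate the usual one. A statistician who has a prior can choose among them by taking the one with the least Bayes risk. This is the restricted risk Bayes problem of Hodges and Lehmann (1952), and the basic question is how much of the Bayes gain must be given up for the guarantee. We study this question when the variance is unknown, its degrees of freedom are fixed, and the number of means is large.

Let $X\sim N_p(\theta,vI)$ and $S\sim v\chi^2_m$ be independent, where $v=\sigma^2$ and $m\ge1$. The loss is $|\delta-\theta|^2/v$. This is also the canonical form of full rank regression under prediction loss. The estimator $X$ is minimax, with risk $p$. With $U=(\theta-X)/v$, an estimator $\delta=X+g(X,S)$ of finite risk has savings

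$$\Delta(\theta,v)=p-R(\theta,v,\delta)=E_{\theta,v}\{2g\cdot U-|g|^2/v\}.\tag{1.1}$$

Let $\mathcal D$ be the class of all minimax estimators, that is, those with $\Delta\ge0$ everywhere. Let $\mathcal D^*\subset\mathcal D$ consist of those for which $\Delta$ has a nonnegative unbiased estimator. For a proper prior $\pi$ on $(\theta,v)$, let $J(\pi)$, $J_0(\pi)$ and $J_*(\pi)$ be the suprema of $\int\Delta\,d\pi$ over all estimators, over $\mathcal D$, and over $\mathcal D^*$. The least relative savings losses (Efron and Morris (1971)) in the two classes are

$$RSL(\pi)=1-J_0(\pi)/J(\pi),\qquad RSL^*(\pi)=1-J_*(\pi)/J(\pi).$$

Because $\mathcal D$ is hard to describe, Berger (1982) proposed optimizing over $\mathcal D^*$ instead. DasGupta and Rubin (1986) treated the unknown variance case. They restricted attention further to the monotone shrinkage rules of Baranchik (1970) and Strawderman (1973), and found the best such rule for several families of spherically symmetric priors. For a normal prior they showed that it loses little when $p$ and $m$ are moderately large. For known variances, Tan (2015) constructs minimax rules with nearly Bayes risk under normal priors. George (1986) and Bhagwat, Strawderman and George (2026) construct minimax rules with several shrinkage targets. Numerical work on the Hodges–Lehmann problem includes Marazzi (1985) and Koenker and Gu (2026). For unknown variance, we know of no earlier determination of the loss over the whole of $\mathcal D$, or of the cost of replacing $\mathcal D$ by $\mathcal D^*$.

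The answer involves the one-dimensional problem of estimating $v$ from $S$. For a function $c$ on $(0,\infty)$, put

$$D_v(c)=v-\frac{E_v(c(S)-v)^2}{v}=E_v\Big\{2c(S)-\frac{c(S)^2}{v}\Big\},\qquad \mathcal C=\{c:\ D_v(c)\ge0\ \ \forall v>0\}.$$

Thus $\mathcal C$ consists of the estimators of $v$ that are never worse than the estimate $0$. For a measure $\mu$ with $\int v\,d\mu<\infty$, put

$$D_\mu(c)=\int D_v(c)\,\mu(dv),\qquad B(\mu)=\sup_cD_\mu(c),\qquad V(\mu)=\sup_{c\in\mathcal C}D_\mu(c).$$

Define three constants,

$$\rho_m=\inf_{c\in\mathcal C}E_1(c(S)-1)^2,\qquad \rho_m^*=E\Big(1-\frac{2\chi_m^2}{m+2}\Big)_+^2,\qquad \bar\rho_m=\sup_\nu\Big\{1-\frac{V(\nu)}{B(\nu)}\Big\},$$

where $\nu$ runs over probability measures with compact support in $(0,\infty)$.

Call a sequence of priors $\pi=\pi_p$ *moderate* if $\log v$ is tight and $p^{-1/2}\log(1+|\theta|)\to0$ in probability. No symmetry, independence or shape is assumed. Say that $X$ *determines the variance* if some estimator based on $X$ alone is consistent for $v$ under these priors. We prove the following, with $m$ fixed whenever $p\to\infty$.

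(A) For all $p$ and $m$, every minimax estimator has risk at least $\rho_mp$ at every parameter point, and $\rho_m>0$ (Theorems 1 and 5).

(B) Suppose the priors are moderate, $X$ determines the variance, and $J(\pi)$ is of order $p$. Then
$$RSL(\pi)\to\rho_m\qquad\text{and}\qquad RSL^*(\pi)\to\rho_m^*$$
(Theorem 2). The limits are the same for all such priors. Examples are independent normal, $t$, Cauchy or double exponential $\theta_i/\sigma$, with any fixed proper prior on $\sigma$.

(C) Over all moderate sequences with $J(\pi)$ of order $p$, the supremum of $\limsup RSL(\pi)$ is exactly $\bar\rho_m$ (Theorem 4). For priors that keep $v$ in a compact interval and satisfy a logarithmic moment condition and a stability condition, we find $J_0(\pi)$ up to $o(p)$ (Theorem 3). This gives the limiting RSL of every infinitely exchangeable prior with a second logarithmic moment.

(D) For every $m$ we have $\rho_m<\rho_m^*$, and $\rho_m^*/\bar\rho_m\to\infty$ as $m\to\infty$ (Theorem 5). Hence, for the priors in (B), insisting on an unbiased risk proof of minimaxity costs an amount of Bayes risk proportional to $p$.

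A simple calculation shows where $\mathcal C$ comes from.

**Example.** Let $v=1$ and $\theta\sim N_p(0,I)$. Then $X\sim N_p(0,2I)$, and the Bayes rule $X/2$ saves $p/2$. For $t<1$, the prior with $v=t$ and $\theta\sim N_p(0,(2-t)I)$ gives $X$ exactly the same distribution. However large $p$ is, only $S$ can distinguish these priors. By (1.1), the rule $(1-c(S)/2)X$ has average savings $(p/2)D_t(c)$ under the second prior. So it cannot avoid losing to $X$ unless $D_t(c)\ge0$, while under the first prior its relative savings loss is $E_1(c(S)-1)^2$.

The rule of DasGupta and Rubin replaces $c(S)$ by $\min\{1,\,4(p-2)S/((m+2)|X|^2)\}$. This tends to $\min\{1,2S/(m+2)\}$, so its relative savings loss tends to $\rho_m^*$.

The main work is to show that, in the limit, constraints of this kind are the only obstacle. Section 2 turns members of $\mathcal C$ into exactly minimax estimators suited to a given prior. Sections 3 and 4 prove matching bounds, and Section 5 studies the constants.

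## 2. Some preliminary results

We begin with the one-dimensional problem. Let $f_v$ be the density of $S$ and $\langle t\rangle$ the unit mass at $t$. Put
$$f_\mu=\int f_v\,d\mu,\qquad q_\mu=\int v^{-1}f_v\,d\mu,\qquad c_\mu=f_\mu/q_\mu,\qquad c^t(s)=\min\Big\{t,\frac{2s}{m+2}\Big\}.$$

**Lemma 1.** (i) If $0<\bar v=\int v\,d\mu<\infty$, then
$$D_\mu(c)=B(\mu)-\int(c-c_\mu)^2q_\mu\,ds,\qquad B(\mu)=\int c_\mu f_\mu\,ds,\qquad \frac{m\bar v}{m+2}\le V(\mu)\le B(\mu)\le\bar v.$$

(ii) $B(\langle t\rangle)=t$ and $V(\langle t\rangle)=(1-\rho_m)t$. Also $c^t\in\mathcal C$ and $D_t(c^t)=(1-\rho_m^*)t$.

(iii) Suppose $D_v(c)\ge0$ for $v\le\tau$. Then truncating $c$ to $[0,\tau]$ gives a member of $\mathcal C$, and does not decrease $D_v$ for $v\le\tau$.

Proof: For (i), complete the square, and note that $c(s)=s/(m+2)$ has $D_v(c)=mv/(m+2)$. The values in (ii) follow by scaling. If $c$ is bounded and Lipschitz with $c(0)=0$, integration by parts gives
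$$E_v\,c^2/v=E_v\{c\,\mathcal Lc\},\qquad \mathcal Lc=(m-2)c/s+4c'.\tag{2.1}$$
Since $\mathcal Lc^t\le2$, we have $c^t\in\mathcal C$. For (iii), truncation moves $c$ toward each $v\le\tau$. For $v\ge\tau/2$, we have $2c-c^2/v\ge0$ whenever $0\le c\le\tau$. ∎

Fix $0<a\le b<\infty$. Let $\mathcal P$ be the weakly compact set of probability measures on $[a,b]$, and put $V_*(\nu)=\sup_{a\le t\le b}D_\nu(c^t)$.

**Lemma 2.** The functions $V$, $V_*$ and, for each finitely supported $\lambda\geq 0$, $\nu\mapsto B(\nu+\lambda)$ are continuous on $\mathcal P$. If $\tau$ is the largest support point of $\nu\in\mathcal P$, then $V(\nu)$ is attained, and
$$V(\nu)=\inf\{B(\nu+\lambda):\ \lambda\ge0\text{ finitely supported in }(0,\tau/2)\}.$$

Proof: The map $v\mapsto f_v$ is continuous in $L^1$. So as $c$ ranges over a uniformly bounded family, the functions $v\mapsto D_v(c)$ are bounded and equicontinuous on $[a,b]$, hence totally bounded in the supremum norm. By Lemma 1, each of the three suprema can be restricted to such a family. This proves continuity.

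The set $K=\{0\le c\le\tau\}$ is convex and weak* compact in $L^\infty$. The function $D_{\nu+\lambda}(c)$ is concave and upper semicontinuous in $c\in K$, and affine in $\lambda$. Under these conditions the minimax theorem of Fan (1953) gives
$$\max_{c\in K}\inf_\lambda D_{\nu+\lambda}(c)=\inf_\lambda\max_{c\in K}D_{\nu+\lambda}(c).$$
The left side is $V(\nu)$, by Lemma 1(iii) and its proof. The inner maximum on the right is $B(\nu+\lambda)$, because $c_{\nu+\lambda}\in K$. ∎

Call a sequence of priors *regular* if $v\in[a,b]$ for fixed $a,b$, and $E\log^2(1+|\theta|)=o(p)$. A moderate sequence becomes regular after conditioning on events whose probabilities, for large $p$, are as close to one as we please. The next lemma therefore reduces moderate sequences to regular ones.

**Lemma 3.** Let $\pi'$ be $\pi$ conditioned on an event of probability at least $1-\varepsilon$. Each of $J,J_0,J_*$ changes by at most $\omega(\varepsilon)p$ when $\pi$ is replaced by $\pi'$. Here $\omega$ depends only on $m$, and $\omega(\varepsilon)\to0$ as $\varepsilon\to0$.

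Proof: For $J_0$ and $J_*$, use $0\le\Delta\le p$. The bound $\Delta\le p$ also gives $J(\pi)\le J(\pi')+\varepsilon p$.

Conversely, let $X+g$ have Bayes risk at most $p$ under $\pi'$. Let $g_K$ be the projection of $g$ on the ball of radius $K\sqrt{pS}$ about $0$. Then
$$|X+g_K-\theta|\le|X+g-\theta|+(|X-\theta|-K\sqrt{pS})_+ .$$
The square of the last term, divided by $v$, has mean at most $E[\chi_p^2;\,\chi_p^2>K^2p\chi_m^2]\le p\,\eta(K)^2$, where $\eta(K)\to0$ as $K\to\infty$, uniformly in $p$. So projection raises the Bayes risk under $\pi'$ by at most $(2\eta+\eta^2)p$. The risk of $X+g_K$ is everywhere at most $2p(1+K^2m)$. Take $K=\varepsilon^{-1/4}$. ∎

For the rest of this section the priors are regular. An unsubscripted $E$ refers to the joint law of the parameters and the data. Constants in $O(\cdot)$ may depend on $m,a,b$ and on other quantities fixed before $p\to\infty$, but not on the estimator. We integrate by parts using the fact that a smooth integrable vector field with integrable divergence has total divergence zero.

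Let $M$ be the marginal density of $X$, and put $\xi=\nabla\log M$. Let $\nu_x\in\mathcal P$ be the conditional law of $v$ given $X=x$ *alone*. Put $\Lambda=|U|^2-p/v$. If $\varphi(\theta,v)$ is bounded and $w(x)=E[\varphi\mid X=x]$, differentiating the normal density gives
$$\nabla(Mw)=M\,E[\varphi U\mid x],\qquad \nabla^2(Mw)=M\,E[\varphi\Lambda\mid x].\tag{2.2}$$
In particular $\xi=E[U\mid X]$, as in Brown (1971). Chi-square moments give
$$E|\xi|^2\le p/a,\qquad E|\xi|^4\le3p^2/a^2,\qquad E\Lambda^2\le2p/a^2.\tag{2.3}$$
What matters below is that $\Lambda$ has order $\sqrt p$ rather than $p$.

**Lemma 4.** If $0\le\varphi\le K$ and $w=E[\varphi\mid X]$, then $E\{|\nabla w|^2/w\}\le3K\sqrt p/a$, with $0/0=0$.

Proof: Take $K=1$. Either $w\equiv0$ or $w>0$ everywhere, and we may assume the latter. By (2.2), $\nabla w=E[\varphi(U-\xi)\mid x]$, so the expectation is finite by Schwarz's inequality. Also $E\varphi^2\log^2w\le E\,w\log^2w\le1$. Hence
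$$E\frac{|\nabla w|^2}{w}=\int\{\nabla(Mw)\cdot\nabla\log w-\nabla M\cdot\nabla w\}=E\{(w-\varphi\log w)\Lambda\}\le\frac{2\sqrt{2p}}a .\qquad∎$$

The identity used here, and again in Lemma 6, is a form of the familiar formula for the derivative of relative entropy under Gaussian smoothing; see Verdú (2010).

For a given $g$, define
$$\Psi_x(\mu)=\int E_t\{2g(x,S)\cdot\xi(x)-|g(x,S)|^2/t\}\,\mu(dt).$$
Projecting $g(x,s)$ on $\xi(x)$ shows that
$$\Psi_x(\mu)\le|\xi(x)|^2B(\mu),\tag{2.4}$$
with equality when $g(x,s)=c_\mu(s)\xi(x)$.

**Lemma 5.** If $E|g|^2=O(p)$, then
$$\int\Delta\,d\pi=E\{2g\cdot\xi-|g|^2/v\}+O(p^{3/4})=E\Psi_X(\nu_X)+O(p^{3/4}).$$
Consequently $J(\pi)=E\{|\xi|^2B(\nu_X)\}+O(p^{3/4})$.

Proof: The conditional density of $S$ given $X=x$ is $w_s(x)=E[f_v(s)\mid x]$. By (2.2), $E[U\mid x,s]=\xi+\nabla w_s/w_s$. Lemma 4 gives
$$E\big|E[U\mid X,S]-\xi\big|^2=\int E\frac{|\nabla w_s|^2}{w_s}\,ds\le\frac{3\sqrt p}{a}\int\sup_{a\le v\le b}f_v(s)\,ds=O(\sqrt p).$$
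The first assertion follows from (1.1) and Schwarz's inequality. It applies to every estimator with Bayes risk at most $p$, since then $E|g|^2/v\le4p$. It also applies to $g=c_{\nu_X}(S)\xi$. Now use (2.4). ∎

Next we replace $\xi$ by a direction in which it is safe to shrink. Following Stein (1981) and George (1986), we use a mixture of superharmonic functions. Let $p\ge3$, let $\phi_t$ be the $N_p(0,tI)$ density, and put
$$u(x)=\int\!\!\int_v^\infty\phi_t(x-\theta)\,dt\,\pi(d\theta,dv),\qquad h=\nabla\log u .$$
Thus $u$ is the Newtonian potential of $M$, and $\nabla^2u=-2M$.

For fixed $p$, the function $\int_v^\infty\phi_t(x)\,dt$ lies between positive multiples of $(1+|x|)^{2-p}$, and each of its derivatives is bounded by such a multiple, uniformly in $v\in[a,b]$. Hence $h$ is smooth and bounded, with bounded derivatives, and
$$-\operatorname{div}h=|h|^2+2M/u.\tag{2.5}$$

**Lemma 6.** $E|h-\xi|^2=o(p)$ and $\int|\operatorname{div}(Mh)|=o(p)$.

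Proof: By (2.5), $\operatorname{div}(Mh)=M\{h\cdot(\xi-h)-2M/u\}$. Integrating gives
$$0\le2E(M/u)=E\,h\cdot(\xi-h)\le E|\xi|^2/4\le p/(4a).\tag{2.6}$$
It follows that $\int|\operatorname{div}(Mh)|\le2E|h||\xi-h|$, so it suffices to prove the first assertion.

The integral of $u$ over a ball of radius $r$ is the expected time spent there by a Brownian motion with initial density $M$. This is at most $r^2/(p-2)$. Therefore
$$E\Big\{\frac uM(1+|X|)^{-3}\Big\}\le\int_0^\infty\frac{3r^2\,dr}{(p-2)(1+r)^4}\le1.\tag{2.7}$$
If $Y\ge0$ and $EY\le1$, Markov's inequality gives $E\log_+^2Y\le2$. Apply this to (2.6), to (2.7), and to $(1+|X-\theta|)/(1+\sqrt{bp})$. For $\ell=\log(u/M)$ we obtain
$$(E\ell^2)^{1/2}\le3\{E\log^2(1+|\theta|)\}^{1/2}+O(\log p)=o(\sqrt p).$$
Finally, by (2.6), (2.2) and (2.3),
$$E|\xi-h|^2\le E\,\xi\cdot(\xi-h)=-\int\nabla M\cdot\nabla\ell=E(\ell\Lambda)=o(p).\qquad∎$$

The best member of $\mathcal C$ depends on $\nu_x$, and hence on $x$. Letting it vary with $x$ could destroy minimaxity. We prevent this by averaging along the flow of $h$.

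Let $x_t$ solve $\dot x_t=h(x_t)$ with $x_0=x$. Fix $0<\varepsilon<1$. For smooth $w$ with values in $[0,1]$, define
$$\tilde w(x)=\varepsilon\int_0^\infty w(x_t)\,|h(x_t)|^2\Big\{\frac{u(x)}{u(x_t)}\Big\}^{\varepsilon}dt.$$
This is linear in $w$. Since $\frac d{dt}\log u(x_t)=|h(x_t)|^2$, we have $0\le\tilde w\le1$.

**Lemma 7.** (i) There is a bounded function $A_w\ge(1-\varepsilon)\tilde w|h|^2$ such that
$$E_{\theta,v}\{\tilde w\,h\cdot U\}=E_{\theta,v}A_w(X)\qquad\text{for all }\theta\text{ and all }v>0.$$

(ii) If $E|\nabla w|^2=o(p)$, then $E\{|h|^2(\tilde w-w)^2\}=o(p)$.

Proof: Let $y$ be bounded and measurable. Suppose it is continuously differentiable along each trajectory, with locally bounded derivative $\dot y$. For smooth $\psi$ of compact support, change variables in $\int y(x_t)\psi(x)\,dx$ and differentiate at $t=0$. This gives
$$\int\dot y\,\psi=-\int y\operatorname{div}(\psi h).\tag{2.8}$$
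By a cutoff, (2.8) extends to smooth $\psi$ for which $\psi$, $\nabla\psi$ and $\dot y\psi$ are integrable.

From its definition, $\tilde w$ has derivative $\varepsilon|h|^2(\tilde w-w)$ along the flow. Take $y=\tilde w$ and $\psi=\phi_v(\cdot-\theta)$ in (2.8). The identity in (i) follows with
$$A_w=-\tilde w\operatorname{div}h-\varepsilon|h|^2(\tilde w-w),$$
and (2.5) gives the inequality. Taking $y=(\tilde w-w)^2$ and $\psi=M$ gives
$$2\varepsilon E\{|h|^2(\tilde w-w)^2\}\le\int|\operatorname{div}(Mh)|+2E|h||\nabla w|.$$
Lemma 6 now proves (ii). ∎

**Lemma 8.** $J_0(\pi)\ge E\{|\xi|^2V(\nu_X)\}-o(p)$ and $J_*(\pi)\ge E\{|\xi|^2V_*(\nu_X)\}-o(p)$.

Proof: By the total boundedness in the proof of Lemma 2, there are $c_1,\dots,c_n\in\mathcal C$, with values in $[0,b]$, such that $\max_kD_\nu(c_k)\ge V(\nu)-\varepsilon$ on $\mathcal P$. They do not depend on $p$. Put
$$d_k(x)=E[D_v(c_k)\mid X=x],\qquad w_k=\frac{e^{\beta d_k}}{\sum_je^{\beta d_j}},\qquad\beta=\frac{\log n}{\varepsilon}.$$
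The entropy of $(w_k)$ is at most $\log n$, so
$$\sum_k w_kd_k\ge\max_kd_k-\varepsilon\ge V(\nu_x)-2\varepsilon .$$
Since $0\le D_v(c_k)\le b$ on $[a,b]$, Lemma 4 gives $E|\nabla w_k|^2=O(\sqrt p)$. Consider the estimator
$$\delta(X,S)=X+(1-\varepsilon)\,C(X,S)\,h(X),\qquad C(x,s)=\sum_k\tilde w_k(x)c_k(s).\tag{2.9}$$
Because $\sum\tilde w_k\le1$, we have $C^2\le\sum\tilde w_kc_k^2$. Lemma 7(i) and the independence of $X$ and $S$ give, for every $\theta$ and every $v>0$,
$$\Delta(\theta,v)\ge(1-\varepsilon)^2\sum_kD_v(c_k)\,E_{\theta,v}\{\tilde w_k|h|^2\}\ge0.$$
So (2.9) is exactly minimax for each $p\ge3$. Integrate over $\pi$ and use Lemmas 6 and 7(ii):
$$\int\Delta\,d\pi\ge(1-\varepsilon)^2E\Big\{|h|^2\sum\tilde w_kd_k\Big\}\ge(1-\varepsilon)^2E\{|\xi|^2(V(\nu_X)-2\varepsilon)\}-o(p).$$
As $\varepsilon$ is arbitrary, the first assertion follows.

For the second, choose the $c_k$ among the functions $c^t$, and replace $V$ by $V_*$. Then $\mathcal LC\le2$. By (2.1), the savings of (2.9) have the unbiased estimator
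$$2(1-\varepsilon)\sum_kc_kA_{w_k}-(1-\varepsilon)^2|h|^2C\,\mathcal LC\ \ge\ (1-\varepsilon)^2|h|^2C\,(2-\mathcal LC)\ \ge\ 0.$$
Hence (2.9) belongs to $\mathcal D^*$. ∎

## 3. Priors under which $X$ determines the variance

Our bounds in the opposite direction move part of the noise into the prior, which leaves the law of $X$ unchanged. This lack of identifiability is well known in deconvolution; see Matias (2002).

**Lemma 9.** Let $p\ge1$, and let $\pi$ be any prior under which $v=v_0$ is constant. Then $J(\pi)=v_0\int|\nabla M|^2/M$, and
$$J_0(\pi)\le(1-\rho_m)J(\pi),\qquad J_*(\pi)\le(1-\rho_m^*)J(\pi).$$

Proof: By scaling, take $v_0=1$. Then $S$ is independent of $(\theta,X)$, and (1.1) gives $J(\pi)=\mathcal I$, where $\mathcal I=E|\xi|^2>0$.

For $0<t\le1$, let $\pi_t$ be the law of $(\theta+\sqrt{1-t}\,Z,\ t)$, where $Z\sim N_p(0,I)$ is independent of $\theta$. Under $\pi_t$ the density of $X$ is still $M$, so $E[U\mid X]$ is still $\xi$. For $\delta\in\mathcal D$, put
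$$A(s)=\int g(x,s)\cdot\xi\,M\,dx,\qquad Q(s)=\int|g(x,s)|^2M\,dx,\qquad c=\sqrt{Q/\mathcal I}.$$
Schwarz's inequality gives $A\le\mathcal Ic$. Hence
$$0\le\int\Delta\,d\pi_t=E_t\{2A-Q/t\}\le\mathcal I\,D_t(c),\qquad 0<t\le1.\tag{3.1}$$
By Lemma 1(iii), $D_1(c)\le1-\rho_m$. This proves the first inequality.

Now suppose that $T(X,S)\ge0$ is unbiased for $\Delta$. Put $\bar T(s)=\int T(x,s)M(x)\,dx$ and $r=m/2$. By (3.1), $E_tQ=t\,E_t(2A-\bar T)$ for $t\le1$, and all these expectations are finite. By Fubini's theorem,
$$\int_0^\infty Q(s)s^{r-1}e^{-s/2t}ds=\int_0^\infty\Big\{\int_0^s\big(A-\tfrac12\bar T\big)(y)\,y^{r-1}dy\Big\}e^{-s/2t}ds .$$
Put $Y(s)=\int_0^sc(y)y^{r-1}dy$. Uniqueness of Laplace transforms gives $c(s)^2s^{r-1}\le Y(s)$ almost everywhere. Thus $Y'\le\sqrt Y\,s^{(r-1)/2}$, which integrates to $\sqrt Y\le s^{(r+1)/2}/(r+1)$. Therefore $c(s)\le s/(r+1)=2s/(m+2)$ almost everywhere, and
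$$D_1(c)=1-E_1(1-c)^2\le1-\rho_m^*.\qquad∎$$

**Theorem 1.** Let $p,m\ge1$. At every $(\theta,v)$, each $\delta\in\mathcal D$ has risk at least $\rho_mp$, and each $\delta\in\mathcal D^*$ has risk at least $\rho_m^*p$. If $\theta\mid v\sim N_p(0,\tau^2vI)$ with $\tau$ fixed, and $v$ has any proper prior, then $RSL(\pi)\ge\rho_m$ and $RSL^*(\pi)\ge\rho_m^*$.

Proof: Apply Lemma 9 to a point mass, for which $J=p$. For the normal prior, apply it conditionally on $v$, noting that the conditional Bayes rule does not depend on $v$. ∎

We return to regular priors. Fix $t>0$, and let $\kappa(\theta,v)\ge0$ be bounded uniformly in $p$ and vanish for $v<t$. Let $\pi^\kappa$ be the finite measure obtained from $\kappa\,d\pi$ by the random map $(\theta,v)\mapsto(\theta+\sqrt{v-t}\,Z,\ t)$. The definition of $J$ and Lemma 9 extend to finite measures by homogeneity.

**Lemma 10.** Let $k=E[\kappa\mid X]$ and $\delta\in\mathcal D$. Then $E\{k\,E_t|g|^2\}\le4pt\,E\kappa$, and
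$$\int\Delta\,d\pi^\kappa=E\{k\,\Psi_X(\langle t\rangle)\}+O(p^{3/4}),\qquad J(\pi^\kappa)=t\,E\{k|\xi|^2\}+O(p^{3/4}).$$

Proof: Under $\pi^\kappa$ the density of $X$ is $Mk$. Minimaxity gives $E_{\theta,t}|g|^2\le4pt$, and hence the first bound. By (1.1) and (2.2),
$$\int\Delta\,d\pi^\kappa=E_t\int\{2g\cdot\nabla(Mk)-|g|^2Mk/t\}\,dx=E\{k\Psi_X(\langle t\rangle)\}+2E\{\nabla k\cdot E_tg\}.$$
Also $J(\pi^\kappa)=t\,E\{k|\xi+\nabla k/k|^2\}$. Both error terms are $O(p^{3/4})$ by Lemma 4 and Schwarz's inequality. ∎

**Lemma 11.** For regular priors,
$$J_0(\pi)\le(1-\rho_m)E\{v|\xi|^2\}+o(p),\qquad J_*(\pi)\le(1-\rho_m^*)E\{v|\xi|^2\}+o(p).$$

Proof: Cover $[a,b]$ by finitely many disjoint intervals $[t_j,(1+\eta)t_j)$. Let $\kappa_j$ be their indicators, and put $k_j=E[\kappa_j\mid X]$. For $v$ in the $j$th interval,
$$2g\cdot\xi-\frac{|g|^2}{v}\le t_j|\xi|^2-\frac{|g-t_j\xi|^2}{t_j}+\eta\frac{|g|^2}{v},\qquad f_v\ge\Big(1-\frac{m\eta}2\Big)f_{t_j}.$$
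Let $\delta\in\mathcal D$. Then $E|g|^2/v\le4p$, and Lemma 10 gives
$$\sum_jE\{k_jE_{t_j}|g-t_j\xi|^2\}/t_j\le(8+2b/a)p.$$
So Lemmas 5 and 10 yield, with $K$ independent of $\eta$,
$$\int\Delta\,d\pi\le\sum_jE\{k_j\Psi_X(\langle t_j\rangle)\}+K\eta p+O(p^{3/4})=\sum_j\int\Delta\,d\pi^{\kappa_j}+K\eta p+O(p^{3/4}).$$
Apply Lemma 9 to each $\pi^{\kappa_j}$. By Lemma 10, $\sum_jJ(\pi^{\kappa_j})\le E\{v|\xi|^2\}+O(p^{3/4})$. Let $p\to\infty$ and then $\eta\to0$. ∎

**Theorem 2.** Fix $m\ge1$. For every moderate sequence of priors under which $X$ determines the variance,
$$J_0(\pi)=(1-\rho_m)J(\pi)+o(p),\qquad J_*(\pi)=(1-\rho_m^*)J(\pi)+o(p).$$
If also $\liminf J(\pi)/p>0$, then $RSL(\pi)\to\rho_m$ and $RSL^*(\pi)\to\rho_m^*$.

Proof: Conditioning on events with probability bounded away from zero preserves consistency. By Lemma 3 we may therefore assume the priors regular. Consistency implies that the Wasserstein distance between $\nu_X$ and $\langle v\rangle$ tends to zero in probability. By Lemmas 1 and 2,
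$$B(\nu_X)=v+o_P(1),\qquad V(\nu_X)=(1-\rho_m)v+o_P(1),\qquad V_*(\nu_X)\ge(1-\rho_m^*)v+o_P(1).$$
The remainders are bounded, so by (2.3) they contribute $o(p)$ when multiplied by $|\xi|^2$ and averaged. The result follows from Lemmas 5, 8 and 11. ∎

## 4. Priors under which $X$ need not determine the variance

Under a hierarchical prior, $\nu_X$ may remain spread out as $p\to\infty$. Call a regular sequence *stable* if, for each continuous $\varphi$ on $[a,b]$,
$$E\operatorname{Var}\Big(\int\varphi\,d\nu_X\ \Big|\ \theta,v\Big)\to0.$$
In words, two independent copies of $X$ drawn at the same parameter value lead to nearly the same posterior for $v$. For such priors the restricted problem can be solved conditionally on $X$, up to $o(p)$.

**Lemma 12.** For each $\varepsilon>0$ there are finitely many $t_j>0$ and continuous functions $r_j\ge0$ on $\mathcal P$ such that, with $\ell_j(\nu)=r_j(\nu)\int(v-t_j)_+\,d\nu$,
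$$B\Big(\nu+\sum_j\ell_j(\nu)\langle t_j\rangle\Big)\le V(\nu)+\varepsilon\qquad\text{for all }\nu\in\mathcal P .$$

Proof: By Lemma 2, each point of $\mathcal P$ has a neighborhood and a finitely supported $\lambda$ with two properties. On that neighborhood $B(\nu+\lambda)<V(\nu)+\varepsilon$, and $\int(v-t)_+d\nu$ is bounded away from zero for each atom $t$ of $\lambda$. Take a finite subcover, and average the corresponding measures $\lambda$ with a subordinate continuous partition of unity. The inequality is preserved because $B$ is convex. The second property allows the resulting coefficients to be written in the stated form. ∎

**Theorem 3.** Fix $m\ge1$. For every regular sequence of priors,
$$J(\pi)=E\{|\xi|^2B(\nu_X)\}+o(p),\qquad J_0(\pi)\ge E\{|\xi|^2V(\nu_X)\}-o(p).$$
If the sequence is also stable, then
$$J_0(\pi)=E\{|\xi|^2V(\nu_X)\}+o(p).$$

Proof: By Lemmas 5 and 8, only the upper bound on $J_0$ remains. The continuous functions $r$ on $\mathcal P$ for which $E\operatorname{Var}(r(\nu_X)\mid\theta,v)\to0$ form a uniformly closed algebra. By stability and the Stone–Weierstrass theorem, this algebra contains every continuous function.

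With the notation of Lemma 12, put
$$\kappa_j(\theta,v)=(v-t_j)_+\,E[r_j(\nu_X)\mid\theta,v],\qquad k_j=E[\kappa_j\mid X].$$
Then $\kappa_j-(v-t_j)_+r_j(\nu_X)\to0$ in $L^2$. Conditioning on $X$ gives $k_j-\ell_j(\nu_X)\to0$ in $L^2$.

Let $\delta\in\mathcal D$. Since $\Delta\ge0$, Lemmas 5 and 10 and (2.4) give
$$\int\Delta\,d\pi\le\int\Delta\,d\Big(\pi+\sum_j\pi^{\kappa_j}\Big)\le E\Big\{|\xi|^2B\Big(\nu_X+\sum_jk_j\langle t_j\rangle\Big)\Big\}+O(p^{3/4}).$$
Here $B$ is a Lipschitz function of the coefficients $k_j$, because its supremum can be restricted to uniformly bounded $c$. By (2.3) we may replace $k_j$ by $\ell_j(\nu_X)$ at a cost of $o(p)$. Apply Lemma 12 and let $\varepsilon\to0$. ∎

**Example (exchangeable priors).** Let $(G,v)$ have any fixed joint law, where $G$ is a distribution on the line. Given $(G,v)$, let $\theta_1,\theta_2,\dots$ be independent with law $G$. Assume $E\log^2(1+|\theta_1|/\sigma)<\infty$. Let $H$ be the density of $G*N(0,v)$, let $\mathcal I(H)$ be its Fisher information for location, and let $\nu^H$ be the conditional law of $v$ given $H$. Then
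$$\frac{J(\pi)}p\to E\{\mathcal I(H)B(\nu^H)\}>0,\qquad \frac{J_0(\pi)}p\to E\{\mathcal I(H)V(\nu^H)\}.\tag{4.1}$$

To prove this, first suppose $v\in[a,b]$. The priors are regular, since the expected maximum of $p$ identically distributed integrable variables is $o(p)$.

Given $(G,v)$, the $X_i$ are independent with density $H$, and their infinite sequence determines $H$. Martingale convergence therefore gives $\nu_X\to\nu^H$ almost surely. Since $H$ is also a function of $(v,\theta_1,\theta_2,\dots)$, each $\int\varphi\,d\nu^H$ is an $L^2$ limit of functions of $(v,\theta_1,\dots,\theta_p)$. So the priors are stable.

Martingale convergence also gives $\xi_1=E[U_1\mid X]\to(H'/H)(X_1)$ in $L^2$. By exchangeability and the law of large numbers, $|\xi|^2/p\to\mathcal I(H)$ in $L^1$. Theorem 3 now gives (4.1).

For general $v$, condition on $v\in[1/n,n]$ and use Lemma 3. Note that $v\,\mathcal I(H)\le1$. As $n\to\infty$, the values of $V$ at the restrictions of $\nu^H$ increase to $V(\nu^H)$. The values of $B$ converge as well, by dominated convergence in Lemma 1(i), since $c_\mu f_\mu\le\int vf_v\,d\mu$. After multiplication by $\mathcal I(H)$ all these values are at most one, so (4.1) follows.

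For the spherical $t$ and Cauchy priors of DasGupta and Rubin, $G=N(0,\tau^2v)$ with $\tau$ random, and $\nu^H$ is the law of $v$ given $(1+\tau^2)v$. If instead the $\theta_i/\sigma$ are independent with one fixed law, a multiple of the median of the $|X_i|$ estimates $\sigma$ consistently. Then Theorem 2 applies, with $J(\pi)$ of order $p$ by (4.1).

**Theorem 4.** Fix $m\ge1$. Every moderate sequence of priors satisfies
$$J_0(\pi)\ge(1-\bar\rho_m)J(\pi)-o(p).$$
The constant $\bar\rho_m$ cannot be replaced by a smaller one.

Proof: The inequality follows from Theorem 3 and Lemma 3. Given $\nu\in\mathcal P$, take $v\sim\nu$ and $\theta\mid v\sim N_p(0,(b-v)I)$. Then $X\sim N_p(0,bI)$ independently of $v$. Hence $\nu_X=\nu$, the sequence is stable, and $E|\xi|^2=p/b$. By Theorem 3, $J(\pi)$ is of order $p$ and $RSL(\pi)\to1-V(\nu)/B(\nu)$. ∎

## 5. The limiting RSL's and a table

We first describe the best member of $\mathcal C$. The use of analyticity to prove discreteness follows Bickel and Collins (1983).

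**Lemma 13.** The infimum defining $\rho_m$ is attained by an almost everywhere unique $c^\circ$. It equals $c_\mu$ for $\mu=\langle1\rangle+\lambda$, where $\lambda$ consists of infinitely many atoms in $(0,1/2]$ that accumulate only at $0$.

Proof: Lemma 2 gives a minimizer with values in $[0,1]$, and strict convexity gives uniqueness. Choose $\lambda_n$ as in Lemma 2 with $B(\langle1\rangle+\lambda_n)\to V(\langle1\rangle)$. By Lemma 1(i) the measures $v\,\lambda_n(dv)$ have bounded mass, so a subsequence converges weakly on $[0,1/2]$. Write the restriction of the limit to $(0,1/2]$ as $v\,\lambda(dv)$.

If $c$ is bounded with compact support in $(0,\infty)$, then $D_v(c)/v$ is continuous and tends to $0$ as $v\to0$. Hence $D_\mu(c)\le V(\langle1\rangle)$. Taking $c=c_\mu1_{[1/n,n]}$ and letting $n\to\infty$, we obtain
$$B(\mu)\le V(\langle1\rangle)=D_1(c^\circ)\le D_\mu(c^\circ)\le B(\mu).$$
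So $c^\circ=c_\mu$, and $\lambda$ is carried by the zeros of $v\mapsto D_v(c^\circ)$. This function is analytic on $(0,\infty)$ and positive at $1$, so its zeros are isolated. If $\lambda$ had only finitely many atoms, $c_\mu$ would be bounded away from zero, and $D_v(c_\mu)$ would be negative for small $v$. ∎

In the next two lemmas $m\to\infty$. Put $\alpha=\frac14\log(4/e)$, and let $F_m$ be the $\chi^2_m$ distribution function. Stirling's formula, applied to the density, gives
$$\log F_m(m/2-y)=-\alpha m-y/2+O(\log m)\qquad\text{for }|y|=O(\sqrt{m\log m}).\tag{5.1}$$
For fixed $\gamma>0$ and $z=m-(\gamma+o(1))\sqrt{2m\log m}$, it also gives
$$F_m(z)=m^{-\gamma^2/2+o(1)},\qquad F_m(z)-F_m(z-\sqrt m)=m^{-\gamma^2/2+o(1)}.\tag{5.2}$$

**Lemma 14.** $\log\rho_m\ge-\alpha m-(1+o(1))\sqrt{(m\log m)/8}$.

Proof: Let $c\in\mathcal C$, $t=\frac12-m^{-1/2}$ and $A=\{c<1-m^{-1/2}\}$. The function $2c-c^2/t$ is at most $1/2$ on $A$, and at most $-2m^{-1/2}$ elsewhere. So $D_t(c)\ge0$ forces $P_t(A)\ge m^{-1/2}$.

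Fix $\gamma>1$, and put $s_0=m/2-\gamma\sqrt{(m\log m)/2}$. By (5.2), $P_t(S\le s_0)\le m^{-1/2}$ for large $m$. Since $f_1/f_t$ is increasing, the Neyman–Pearson lemma gives $P_1(A)\ge F_m(s_0)$. Thus $\rho_m\ge F_m(s_0)/m$. Apply (5.1) and let $\gamma\downarrow1$. ∎

**Lemma 15.** $\log\bar\rho_m\le-\alpha m-(1+o(1))\sqrt{(m\log m)/8}$.

Proof: Fix $0<\gamma<1$ and $0<\varepsilon<1/2$. Put
$$d=\gamma\sqrt{2(\log m)/m},\qquad \eta=(\log m)^{1/4}/\sqrt m=o(d).$$
Let $\nu$ have compact support and mean $\bar v$. Write $c,f,q$ for $c_\nu,f_\nu,q_\nu$, and put $r(s)=mc(s)/s$. By the monotone likelihood ratio, $c$ is nondecreasing. Define
$$A_1=\{s:\ r(s)>2-\varepsilon,\ \ r(s/(1-d))>2-8\eta\},\qquad A_2=\{s:\ r(s)>2+3d\}.$$
Let $\hat r=1$ on $A_1\cup A_2$ and $\hat r=\max(r,1/2)$ elsewhere, and put $\hat c(s)=s\hat r(s)/m$. Then $1/2\le\hat r\le2+3d$. All estimates below are uniform in $\nu$ and $v$.

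*Step 1: $\hat c\in\mathcal C$ for large $m$.* Fix $v$ and put $Y=S/(mv)$. Then
$$D_v(\hat c)/v=E_v\{\hat rY(2-\hat rY)\}.$$
The negative part of the integrand is at most $9Y(d+|Y-1|)$. Its mean is $O(d)$. Its mean over $|Y-1|>\eta$ is $O(d)\,P(|Y-1|>\eta)^{1/2}=o(\eta)$.

Suppose first that $r\le2-4\eta$ throughout the window $|Y-1|\le\eta$. There $1/3\le\hat rY\le2-2\eta$, so the integrand is at least $\eta$. The window has probability tending to one, and hence $D_v(\hat c)>0$.

Otherwise $r(s_1)>2-4\eta$ at some $s_1$ in the window. Since $c$ is nondecreasing, $r>2-8\eta$ on $[s_1,(1+\eta)s_1]$. By the definition of $A_1$, it follows that $\hat r\le2-\varepsilon$ on $(1-d)[s_1,(1+\eta)s_1]$. On this interval $Y=1-d+O(\eta)$, so the integrand is at least $\varepsilon/3$. By (5.2) the interval has probability $m^{-\gamma^2/2+o(1)}$, which is of larger order than $d$. Again $D_v(\hat c)>0$.

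*Step 2: the loss.* Let $\beta(ds)=c^2q\,ds=cf\,ds$. By Lemma 1(i),
$$B(\nu)-V(\nu)\le\beta(A_1)+\beta(A_2)+\int\Big(\frac{s}{2m}-c\Big)_+^2q\,ds.\tag{5.3}$$
Now $c(s)$ is the mean of $v$ under the probability measure $v^{-1}f_v(s)\nu(dv)/q(s)$. By Jensen's inequality, the last term of (5.3) is at most
$$\bar v\,E(Y/2-1)_+^2=\bar v\,e^{-m(1-\log2)/2+o(m)}.$$
This is negligible, because $(1-\log2)/2>\alpha$.

Jensen's inequality likewise gives $\int(c-xs/m)_+^2q\,ds\le\bar vF_m(m/x)$. Hence, for $0<x\le3$,
$$\beta\{r>x+1/m\}\le16m^2\,\bar v\,F_m(m/x).$$
By (5.1), for large $m$,
$$\beta(A_2)\le\bar v\,e^{-\alpha m-md/4},\qquad \beta\{r>2-8\eta\}\le\bar v\,e^{-\alpha m+o(md)}.$$

If $s\in A_1$ and $s\le y\le s/(1-d)$, then $r(y)\ge(2-\varepsilon)(1-d)$. So for large $m$,
$$y\,(\log f)'(y)=\frac m2-1-\frac m{2r(y)}\ge\frac{(1-\varepsilon)m}4 .$$
Integrate this inequality, use the monotonicity of $c$, and change variables from $s$ to $s/(1-d)$. The result is
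$$\beta(A_1)\le e^{-(1-\varepsilon)md/4}\,\beta\{r>2-8\eta\}.$$
Finally, $B(\nu)\ge\bar v/3$ and $md/4=\gamma\sqrt{(m\log m)/8}$. Insert these bounds in (5.3), and let $\gamma\uparrow1$ and $\varepsilon\downarrow0$. ∎

**Theorem 5.** For every $m\ge1$,
$$0<\max_{0<t<1/2}(1-2t)^2\{t(2-t)\}^{m/2}\le\rho_m<\rho_m^*,\qquad \rho_m\le\bar\rho_m\le\frac2{m+2}.\tag{5.4}$$
As $m\to\infty$, we have $\rho_m^*=(e/4)^{m/4}m^{O(1)}$, whereas each of $\rho_m$ and $\bar\rho_m$ is of the form
$$\Big(\frac e4\Big)^{m/4}\exp\Big\{-(1+o(1))\sqrt{\frac{m\log m}8}\Big\}.$$

Proof: If $c\in\mathcal C$, then $E_tc\le2t$. For $t<1/2$, Schwarz's inequality gives
$$(1-2t)^2\le\{E_t(1-c)\}^2\le E_1(1-c)^2\int\frac{f_t^2}{f_1}=E_1(1-c)^2\,\{t(2-t)\}^{-m/2}.$$
The unique minimizer in Lemma 13 is smooth, being a ratio of Laplace transforms. The function $c^1\in\mathcal C$ has a corner, so $\rho_m<\rho_m^*$. The bounds on $\bar\rho_m$ follow from Lemma 1.

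Next, $4(m+2)^{-2}F_m(m/2)\le\rho_m^*\le F_m(m/2+1)$, so (5.1) gives the order of $\rho_m^*$. The last assertion follows from Lemmas 14 and 15. ∎

**Table 1: Bounds on the limiting loss $\rho_m$**

| $m$ | 1 | 2 | 4 | 8 | 12 | 20 |
|---|---|---|---|---|---|---|
| Lower bound in (5.4), rounded down | .278 | .136 | .048 | .010 | .0033 | .00046 |
| Upper bound $\rho_m^*$, rounded | .472 | .264 | .107 | .0287 | .0102 | .0019 |

With one error degree of freedom, every minimax estimator has risk above $0.27p$ at every point, however many means there are. With twenty, the limiting loss is below one fifth of one percent for all the priors in (B). Thus the conclusion that DasGupta and Rubin drew from a normal prior, that twenty or thirty degrees of freedom make minimaxity inexpensive, holds in the limit far beyond normal or symmetric priors. For the normal prior their rule is asymptotically optimal in all of $\mathcal D^*$. It is not asymptotically optimal in $\mathcal D$ for any $m$, and the ratio of its limiting loss to the least possible one is unbounded in $m$.

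Several questions remain. We have not determined $J_0(\pi)$ up to $o(p)$ for unstable priors, and we have no closed form for $\rho_m$. The estimators (2.9) are minimax for every $p\ge3$, but they are shown to be efficient only as $p\to\infty$ and $\varepsilon\to0$. Simpler rules with the same limit would be useful in practice.
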